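# Local Extrema Splines in Several Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an interval, curves with at most $H$ local extrema are approximated by a family of convex cones indexed by $H$ change points. We ask what replaces the change points when there are $d\ge2$ predictors. No basis that depends continuously on a compact parameter, or polynomially on finitely many parameters, can bound the number of extrema through nonnegative coefficients and also approximate every admissible surface uniformly. We then determine how many convex families are needed. For splines with $m$ coefficients, smoothness $1\le s\le2$ and error in $L^p$, the unconstrained order of approximation requires $\exp(cm)$ families if $sp>d-1$. If $sp<d-1$, one family suffices, and it attains this order even at surfaces that violate the constraint. The upper bounds come from a basis indexed by spanning forests. Under a natural prior the forests can be summed out in linear time, and the posterior contracts at the minimax rate up to a logarithmic factor.

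## 1 Introduction

The subject of this paper is a regression function $f_0$ on $\mathcal X=[0,1]^d$ that is believed to have only a few local extrema. For $d=1$, Wheeler, Dunson and Herring (2017) impose this belief through the basis
$$B_k^*(x;\alpha)=\pm\int_0^x\prod_{j=1}^H(\xi-\alpha_j)\,B_k(\xi)\,d\xi, \tag{1}$$
where the $B_k$ are B-splines and the coefficients are nonnegative. Once the change points $\alpha$ are fixed, the model is a convex cone. Its members have at most $H$ interior extrema, and the cones together approximate every such curve uniformly. All the nonconvexity of the constraint is thus carried by $H$ numbers, however many knots are used. We ask whether this is possible for surfaces and, if not, how much nonconvexity is unavoidable.

Monotone and convex functions form convex classes, so the question does not arise for the splines of Ramsay (1988) and Meyer (2008), or for the multivariate methods of Hannah and Dunson (2013) and Lin and Dunson (2014). Chatterjee and Lafferty (2019) analyse unimodal sequences of length $n$ as a union of $n$ cones. Mukherjee et al. (2024) fit quasiconvex surfaces by mixed-integer programming.

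The closest constructions come from graphics and image analysis. Jacobson et al. (2012) exclude unwanted extrema by fixing inequalities along mesh edges, and Stühmer et al. (2013) enforce connectivity by monotonicity along a fixed tree. Each selects one convex part of a nonconvex class. We know of no earlier result on how many such parts are needed to approximate the class.

We first show that (1) has no analogue for $d\ge2$. We then find the order of the best error attainable with $N$ convex families of splines, each with a bounded number of modes. The answer changes abruptly at $sp=d-1$, and the same threshold applies when maxima and minima are both counted. Finally, we show that the exponentially many cones needed above the threshold still admit an explicit prior.

Several ingredients are borrowed. Counting convex sets through midpoints is the device of Lubin et al. (2022). Lemma 2 uses morphological reconstruction (Vincent, 1993), and Proposition 2 sums over parents given an ordering, as in Friedman and Koller (2003). For $s=1$, our threshold coincides with the one in the regularity theory of weakly monotone functions (Manfredi, 1994).

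## 2 Model

### 2.1 Shape Classes on a Cube

From now on $d\ge2$. Say that a set $R\subset\mathcal X$ *anchors* a continuous function $f$ if every connected component of every set $\{f\ge t\}$ meets $R$. This holds, for example, if from each point there is a path to $R$ along which $f$ does not decrease.

For $H\ge1$, let $\mathcal M^H$ consist of the functions anchored by at most $H$ points. These have at most $H$ modes, where a plateau counts once and boundary modes are included. For $H\ge0$, let $\mathcal F^H$ consist of the functions such that $R^+\cup\partial\mathcal X$ anchors $f$ and $R^-\cup\partial\mathcal X$ anchors $-f$, for some sets with $|R^+|+|R^-|\le H$. These have at most $H$ interior extrema, as in the univariate model.

Both classes are invariant under homeomorphisms of $\mathcal X$. Our lower bounds use only a property that they share:
$$R\cup\partial\mathcal X\ \text{ anchors } f\ \text{ for some } R \text{ with } |R|\le H. \tag{2}$$

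**Theorem 1.** *Let $\{C_\alpha\}$ be a family of convex sets of functions satisfying (2). Suppose that some compact set $\mathcal G\subset C(\mathcal X)$ of nonconstant functions meets every $C_\alpha$. Then there is an infinitely differentiable $f_0\in\mathcal M^1\cap\mathcal F^0$, with no stationary point, such that*
$$\inf_\alpha\ \inf_{f\in C_\alpha}\|f-f_0\|_\infty>0.$$
*If $C_\alpha$ is the set of finite sums $\beta_0+\sum_{k\ge1}\beta_kB_k^*(\cdot\,;\alpha)$ with $\beta_k\ge0$ for $k\ge1$, the assumption on $\mathcal G$ may be replaced by either of the following.*

*(a) The parameter lies in a compact metric space, each map $\alpha\mapsto B_k^*(\cdot\,;\alpha)$ into $C(\mathcal X)$ is continuous, and no $C_\alpha$ consists of constants alone.*

*(b) The parameter has finitely many real coordinates and each $B_k^*$ is a polynomial in them.*

The basis (1) satisfies (b). The dimension enters the proof only once: for $d\ge2$, a diffeomorphism can send any finite list of distinct interior points to any other. A ridge can therefore be made to pass repeatedly through the high and low regions of every member of $\mathcal G$.

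### 2.2 Forest Spline Construction

For a dyadic width $h=2^{-J}$, let $V_h=\mathcal X\cap h\mathbb Z^d$ and $m=|V_h|$. Let $\mathcal S_h$ be the space of continuous functions that are multilinear on each cell of this mesh. Such a function is determined by its values on $V_h$. Write
$$\Delta_if(v)=f(v+he_i)-2f(v)+f(v-he_i).$$

Choose a coarse width $\ell=2^Kh\le1$, where $K\ge0$. A *forest* $F$ declares some vertices of $V_\ell$ to be roots and gives every other $v\in V_\ell$ a parent $v+\ell e(v)\in V_\ell$, with $e(v)\in\{\pm e_1,\dots,\pm e_d\}$. Following parents must always lead to a root. The forest takes the place of the change points.

The remaining vertices are arranged in segments that do not depend on $F$. For $v\in V_h$, let $\nu_i(v)$ be the largest $\nu\in\{0,\dots,K\}$ such that $v_i$ is a multiple of $2^\nu h$. The *keys* $\kappa_i(v)=d\nu_i(v)+i$, for $1\le i\le d$, are distinct. The *direction* $i(v)$ is the coordinate with the smallest key. The *rank* $r(v)$ is the minimum of the second smallest key and $dK+1$.

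From $v\notin V_\ell$, move both ways along coordinate $i(v)$ until the key of that coordinate is at least $r(v)$. The vertices reached are the *ends*, and those strictly between them form the *fibre* of $v$. When $d=2$, the fibres follow the coarse edges and the cuts made by halving each coarse cell repeatedly, in alternating directions.

**Lemma 1.** *Put $\rho_r=2^{r/d}h$. Direction and rank are constant on each fibre. The fibres of rank $dK+1$ are the sets of inner vertices of the coarse edges. A fibre of rank $r\le dK$ has ends of rank greater than $r$, at most $2\rho_r$ apart. At most $Ch^{-1}\rho_r^{1-d}$ vertices have rank $r$, where $C$ depends only on $d$.*

Define the coefficients of $f\in\mathcal S_h$ by
$$\beta_v=\begin{cases}f(v),& v\text{ a root},\\ f\{v+he(v)\}-f(v),& v\in V_\ell\text{ not a root},\\ \Delta_{i(v)}f(v),& v\notin V_\ell.\end{cases} \tag{3}$$
Let $C_F$ be the cone on which $\beta_v\ge0$ at every vertex other than the roots.

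**Proposition 1.** *The map $f\mapsto\beta$ is a linear bijection from $\mathcal S_h$ to $\mathbb R^m$, and $\|f\|_\infty\le4m^2\max_v|\beta_v|$. Every $f\in C_F$ is anchored by the roots of $F$.*

Each forest with at most $H$ roots therefore gives a basis in which sign constraints force $f\in\mathcal M^H$.

*Remark:* On an interval, a forest with $H$ roots is a choice of $H$ peaks and $H-1$ omitted edges, so there are polynomially many. On a cube there are exponentially many.

### 2.3 The Number of Cones Required

For $1\le s\le2$, let $\mathcal B^s$ be the set of continuously differentiable functions with $|f|\le1$, $|\nabla f|\le1$ and $|\nabla f(x)-\nabla f(y)|\le|x-y|^{s-1}$ for $x\ne y$. For a class $\mathcal A$ and $1\le p\le\infty$, define
$$E_p(h,N;\mathcal A)=\inf_{C_1,\dots,C_N}\ \sup_{f_0\in\mathcal B^s\cap\mathcal A}\ \inf_{f\in C_1\cup\dots\cup C_N}\|f-f_0\|_p .$$
The first infimum is over arbitrary convex subsets of $\mathcal S_h\cap\mathcal A$. Put
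$$\ell_N=\max\{h,(1+\log N)^{-1/d}\}.$$
Constants in this subsection depend only on $d,s,p$ and $H$.

**Theorem 2.** *If $sp\ne d-1$, then*
$$E_p(h,N;\mathcal M^H)\asymp h^s\max\big\{1,(\ell_N/h)^{s-(d-1)/p}\big\}. \tag{4}$$
*If $sp=d-1$, the error lies between $ch^s$ and $Ch^s\{\log(2\ell_N/h)\}^{1/p}$. Forest cones attain the upper bounds. If $sp<d-1$, any one forest cone with $\ell=1$ and a single root is within $Ch^s$ in $L^p$ of every $f_0\in\mathcal B^s$, whatever its number of modes.*

**Theorem 3.** *The lower bounds of Theorem 2 hold for $\mathcal F^H$. So does the upper bound in (4), provided that $p=\infty$ or $sp<d-1$. In the latter case a single convex cone in $\mathcal S_h\cap\mathcal F^0$ is within $Ch^s$ in $L^p$ of every $f_0\in\mathcal B^s$.*

Unconstrained splines have error of order $h^s$. When $sp>d-1$, retaining this order under either constraint requires $\log N$ to be of order $m$, and this is also sufficient. The nonlinear parameter must then carry a fixed number of bits for each coefficient. This case includes uniform error in all dimensions and mean square error in the plane. With polynomially many cones, the uniform error decreases no faster than $\{\log(1/h)\}^{-s/d}$.

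When $sp<d-1$, one cone suffices because peaks can be joined by ridges one cell wide at no cost in the order of approximation. For mean square error this happens from $d=4$ when $s=1$, and from $d=6$ when $s=2$.

*Remark:* For $p=\infty$, the lower bound $c(1+\log N)^{-s/d}$ holds for any $N$ convex sets of functions satisfying (2), whether or not they are splines. We have not determined the logarithmic factor at $sp=d-1$, nor the order for $\mathcal F^H$ when $d-1<sp<\infty$ and $\log N=o(m)$.

### 2.4 Spanning Forest Prior

Give the mesh with $m$ vertices prior probability proportional to $e^{-m}$. The *full prior* takes $\ell=h$ and draws $F$ uniformly from the forests with at most $H$ roots. The *single cone prior* takes $\ell=1$ and a fixed forest with one root. Under both, the coefficients (3) are independent given the mesh and the forest. Root coefficients have a fixed normal density $\varphi$, and the others are exponential with a fixed rate $\lambda$.

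### 2.5 Prior Properties

Let $y_i\sim N\{f_0(x_i),\sigma^2\}$ independently for $i=1,\dots,n$, with $\sigma$ known. Write $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$ and $\epsilon_n=(\log n/n)^{s/(2s+d)}$.

**Theorem 4.** *Let a positive multiple of $f_0$ belong to $\mathcal B^s$, and let $M_n\to\infty$. Then*
$$\Pi(\|f-f_0\|_n>M_n\epsilon_n\mid y_1,\dots,y_n)\to0$$
*in probability in each of the following cases.*

*(i) The prior is the full prior, $f_0\in\mathcal M^H$, and the design is arbitrary.*

*(ii) The prior is the single cone prior, $d>2s+1$, and the design points are independent draws from a bounded density.*

Neither prior uses $s$, and part (i) allows plateaus and degenerate ridges. Adding twice the sum of the coordinates maps $\mathcal B^s$ into $\mathcal M^1$. Under a uniform design, the lower bound of Stone (1982) therefore applies, and the rate is minimax up to its logarithmic factor.

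*Remark:* In part (ii) the posterior is certain that the surface is unimodal, yet it is nearly minimax at surfaces with many modes. In these dimensions, a good mean square fit says little about the number of extrema.

## 3 Posterior Computation

Although exponentially many cones are needed, they do not have to be enumerated. Fix the mesh, use the full prior, and put $\theta_v=f(v)$. Write $u\sim v$ for neighbours along an axis, let $\mathcal L$ be the Laplacian of this graph, and set
$$S_v(\theta)=\sum_{u\sim v,\ \theta_u>\theta_v}\lambda e^{-\lambda(\theta_u-\theta_v)} .$$
For a polynomial $P(t)$, let $[P]_H$ be the sum of its coefficients of degree at most $H$.

**Proposition 2.** *With the forest summed out, the prior density of $\theta$ is*
$$\frac{\big[\prod_{v\in V_h}\{t\varphi(\theta_v)+S_v(\theta)\}\big]_H}{\big[\det(tI+\mathcal L)\big]_H}. \tag{5}$$
*Given $\theta$, the root indicators are independent with odds $\varphi(\theta_v):S_v(\theta)$, conditioned on their sum being at most $H$. Every other vertex then independently chooses a higher neighbour $u$ as its parent, with probability proportional to $e^{-\lambda\theta_u}$.*

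The denominator of (5) is a constant. For fixed $d$, multiplying polynomials truncated at degree $H$ gives the numerator in $O(Hm)$ operations, and a backward pass gives an exact draw of the whole forest. Given the forest, the posterior of $\theta$ is log-concave on a polyhedral cone. These are statements about the cost of an update; we make no claim about mixing times.

## Appendix 1

### Proofs of results

We use repeatedly that, on a convex set of diameter $D$, a member of $\mathcal B^s$ is within $D^s$ of an affine function. It is therefore within $2D^s$ of its chord on a segment, or of its multilinear interpolant on a cell, and $|\Delta_if_0|\le2h^s$.

**Proof of Theorem 1.** Translate so that $\mathcal X=[-1/2,1/2]^d$. By compactness, $\mathcal G$ is bounded and equicontinuous, and there is $\eta>0$ with $\max g-\min g\ge7\eta$ for all $g\in\mathcal G$. Cover $\mathcal X$ by nonempty relatively open sets $O_1,\dots,O_k$, on each of which every $g\in\mathcal G$ varies by at most $\eta$.

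Choose distinct interior points $z_1,\dots,z_T$ in $2H+3$ consecutive batches, each batch having one point in each $O_j$. Choose $-1/2<t_1<\dots<t_T<1/2$. The compactly supported diffeomorphisms of a connected manifold of dimension at least two act transitively on lists of $T$ distinct points (Michor and Vizman, 1994). Hence some diffeomorphism $\Phi$ of $\mathcal X$, equal to the identity near the boundary, has $\Phi(t_ie_1)=z_i$ for all $i$. Put
$$q(u)=\eta u_1-L\sum_{j\ge2}u_j^2,\qquad f_0=q\circ\Phi^{-1}.$$
The function $q$ is concave, has one maximiser and increases strictly in $u_1$. Thus $f_0\in\mathcal M^1\cap\mathcal F^0$, and $f_0$ has no stationary point. Take $\zeta\le1/2$ such that every $g\circ\Phi$ varies by at most $\eta/2$ over distance $\zeta$. Choose $L$ with $L\zeta^2\ge\sup_{g\in\mathcal G}(\max g-\min g)$.

Fix $g\in\mathcal G$ and put $G=q+g\circ\Phi$. From each odd batch select a low index, with $g(z_i)\le\min g+\eta$. From each even batch select a high index, with $g(z_i)\ge\max g-\eta$. At a high index, $G(t_ie_1)\ge\max g-2\eta$. On the section $u_1=t_i$ at a low index, and on the faces $u_j=\pm1/2$ with $j\ge2$, the choice of $L$ gives $G\le\min g+2\eta$.

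The low sections bound $H+1$ disjoint open boxes. Each contains a point where $G$ exceeds its maximum on the boundary of the box by at least $3\eta$. If $\|f-f_0\|_\infty\le\eta$, each box therefore contains an entire superlevel component of $(f+g)\circ\Phi$. Then $(f+g)/2$ violates (2), so $f$ and $g$ cannot share a set $C_\alpha$. This proves the first assertion.

Under (a), each parameter has a compact neighbourhood on which some $B_k^*$ is nonconstant. Finitely many such neighbourhoods cover the parameter space, and their images form $\mathcal G$.

Under (b), consider the ideal generated by the polynomials $B_k^*(x;\alpha)-B_k^*(0;\alpha)$ in $\alpha$, over all $k$ and $x$. By Hilbert's basis theorem it is generated by those with $k\le k_0$, for some $k_0$. Each $C_\alpha$ thus either consists of constants or meets the unit sphere of a fixed finite-dimensional space of functions vanishing at $0$. Take that sphere as $\mathcal G$. The constants are also at positive distance from $f_0$. ∎

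**Proof of Lemma 1.** Let $v\notin V_\ell$ have direction $i$ and rank $r$, so that $\kappa_i(v)<r$. This inequality is equivalent to $\nu_i<\mu$, where $\mu=\lceil(r-i)/d\rceil\le K$. The ends are therefore at consecutive multiples of $2^\mu h\le2\rho_r$ in coordinate $i$. The other keys do not change along the fibre, so neither do the direction and rank.

If $r=dK+1$, then $\mu=K$ and every other coordinate has $\nu_j=K$, which describes a coarse edge. If $r\le dK$, then $r$ is the key of another coordinate. It is the smallest key at either end, so the ends have larger rank.

At a vertex of rank $r$, at least $d-1$ coordinates have $\nu_j\ge r/d-1$. Each of them can take at most $4/\rho_r$ values, and the remaining coordinate at most $2/h$. ∎

**Proof of Proposition 1.** Let $B=\max_v|\beta_v|$. The values of $f$ at a coarse vertex and its parent differ by at most $2h^{-2}B$. On a fibre, $f$ is within $h^{-2}B$ of the chord joining the ends. Proceed outwards from the roots, and then through the ranks in decreasing order. Each stage has at most $m$ steps, so
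$$\|f\|_\infty\le(1+3mh^{-2})B\le4m^2B.$$
The map is thus injective, and it is bijective because the dimensions agree.

Now let $f\in C_F$. From any point of a cell we can reach a vertex without decreasing $f$, by moving one coordinate at a time. Between the ends of a fibre $f$ is convex, so we can continue to one of the ends. By Lemma 1, repeating this leads to $V_\ell$. On the edge from a coarse vertex to its parent, $f$ is convex with a nonnegative first increment, and so does not decrease. The path therefore continues to a root. ∎

For $\phi:V_\ell\to\mathbb R$ and nonempty $W\subset V_\ell$, let $\phi^W(v)$ be the maximum, over paths of coarse edges from $v$ to $W$, of the minimum of $\phi$ at the vertices of the path.

**Lemma 2.** *(a) There is a forest with root set $W$ along which $\phi^W$ does not decrease from child to parent.*

*(b) Suppose that $R$ anchors $f_0\in\mathcal B^s$, and put $\eta=(d^{1/2}\ell)^s$. There is a map $w:\mathcal X\to V_\ell$, sending boundary points to boundary points, such that $f_0-4\eta\le f_0^{w(R)}\le f_0$ on $V_\ell$.*

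**Proof.** (a) For $v\notin W$, take a shortest optimal path and let its next vertex $u$ be the parent. Then $\phi^W(u)\ge\phi^W(v)$. If equality holds, $u$ has a shorter optimal path than $v$. Hence there are no cycles.

(b) On each coarse cell, $f_0$ is within $\eta$ of an affine function. Let $w(x)$ maximise $f_0$ among the vertices of the smallest coarse face containing $x$. Then $f_0\{w(x)\}\ge f_0(x)-2\eta$, and $w(x)$ belongs to every cell containing $x$.

Any two vertices $u,u'$ of a cell are joined by an edge path on which $f_0\ge\min\{f_0(u),f_0(u')\}-2\eta$. To find it, first make the coordinate changes that increase the affine function, and then the others.

For $v\in V_\ell$, the component of $\{f_0\ge f_0(v)\}$ through $v$ contains some $x^*\in R$. This component is connected and is covered by finitely many closed cells. It therefore contains a finite sequence from $v$ to $x^*$ whose consecutive points share a cell. Joining their images under $w$ gives a path from $v=w(v)$ to $w(x^*)$ on which $f_0\ge f_0(v)-4\eta$. The upper bound is immediate. ∎

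**Proof of Theorem 2.** *Upper bound.* Let $R$ anchor $f_0\in\mathcal B^s$, with $|R|\le H$. Take $\theta=f_0^{w(R)}$ and the forest $F$ from Lemma 2. When $\ell=1$, we may instead take $\theta=0$ and any forest with one root, without assuming anything about the shape of $f_0$. In both cases $|\theta-f_0|\le C\ell^s$ on $V_\ell$.

Define $g$ on $V_h$ as follows. At rank $dK+1$, interpolate $\theta$ linearly along the coarse edges. On each fibre of lower rank, use the chord of $f_0$ between its ends. Then $|g(v)-f_0(v)|\le A\rho_{r(v)}^s$ for a constant $A\ge1$. Put
$$A_r=3A\sum_{j=1}^r\rho_j^s,\qquad f(v)=g(v)+A_{r(v)},\qquad \gamma(v)=f(v)-f_0(v).$$
At a vertex of rank $r$,
$$A_{r-1}+2A\rho_r^s\le\gamma(v)\le A_r+A\rho_r^s\le C\rho_r^s. \tag{6}$$
For later use, this implies
$$\gamma(v)\ge Ah^s,\qquad \gamma(v)\ge\gamma(u)+Ah^s\ \text{ whenever } r(v)>r(u). \tag{7}$$

On a fibre of rank $r\le dK$, the function $f$ equals the chord of $f_0$ plus $A_r$. The ends have larger rank, so by (6) their values lie above this line. The second differences along the fibre are therefore nonnegative. On coarse edges $f$ is affine, and it does not decrease from child to parent. Hence $f\in C_F$.

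The multilinear hat functions sum to one and have integral at most $h^d$. For $p<\infty$, Jensen's inequality, (6) and Lemma 1 give
$$\|f-f_0\|_p^p\le Ch^{sp}+Ch^d\sum_v\gamma(v)^p\le Ch^{sp}\sum_{r=1}^{dK+1}(\rho_r/h)^{sp-d+1}. \tag{8}$$
The last sum is bounded if $sp<d-1$, equals $dK+1$ if $sp=d-1$, and is of order $(\ell/h)^{sp-d+1}$ otherwise. For $p=\infty$, (6) bounds the error by $C\ell^s$.

There are at most $(2d+1)^{(2/\ell)^d}$ forests. Choose the smallest dyadic $\ell\in[h,1]$ for which this number is at most $N$. If there is none, use $\ell=1$ and one forest. In either case $\ell\le C\ell_N$, which proves all the upper bounds.

*Lower bound.* For a small constant $a>0$, the function $a\{x_1+(4\pi)^{-1}h^s\sin(2\pi x_1/h)\}$ lies in $\mathcal B^s\cap\mathcal M^1\cap\mathcal F^0$. Members of $\mathcal S_h$ are affine in $x_1$ on each cell, so
$$E_p\ge ch^s. \tag{9}$$

For the dependence on $N$, let $\chi$ be a smooth radial function equal to one for $|x|\le1/4$ and to zero for $|x|\ge2/5$. Define $\psi$ by first applying $x\mapsto x+\delta\chi(x)|x|^2e_1$, and then rotating the first two coordinates of the resulting point $x'$ through the angle $\pi\chi(x')$. For a small fixed $\delta>0$, this is a diffeomorphism equal to the identity for $|x|\ge2/5$. Its first coordinate satisfies
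$$\psi_1(x)=-x_1-\delta|x|^2\qquad(|x|\le1/8). \tag{10}$$

Let $1/b$ be the least positive integer with $M=b^{-d}\ge16(H+1)(1+\log N)$. Divide $\mathcal X$ into $M$ cubes of side $b$, with centres $c_j$. For $\omega\in\{0,1\}^M$, let $\Psi_\omega(x)=c_j+b\psi\{(x-c_j)/b\}$ on the cubes with $\omega_j=1$, and let $\Psi_\omega$ be the identity elsewhere. Put
$$f_\omega=ab^{s-1}(\Psi_\omega)_1 .$$
Its first and second derivatives are bounded by $Cab^{s-1}$ and $Cab^{s-2}$, so $f_\omega\in\mathcal B^s$ for a small constant $a$. As a linear function composed with a diffeomorphism of $\mathcal X$, it lies in $\mathcal M^1\cap\mathcal F^0$.

Suppose that $N$ convex sets of splines satisfying (2) approximate every $f_\omega$ with error at most $E$. By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{M/8}>N$ words $\omega$ that differ pairwise in at least $M/8$ places. Two of them have approximants in the same convex set. Let $\bar g$ be the average of these approximants, and $\bar f$ the average of their targets. Then $\bar g$ satisfies (2) for some $R$, and $\|\bar g-\bar f\|_p\le E$.

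Put $\varrho=b/8$ and $D=a\delta b^s/128$. Wherever the two words differ, (10) gives
$$\bar f(x)=\bar f(c_j)-D|x-c_j|^2/\varrho^2\qquad(|x-c_j|\le\varrho).$$
At least $M/8-H\ge M/16$ of these closed balls miss $R\cup\partial\mathcal X$. In each of them there are two possibilities.

The first is that $\bar g\le\bar f(c_j)-D/8$ throughout $|x-c_j|\le\varrho/4$. Then $\bar f-\bar g\ge D/16$ on a set of volume at least $cb^d$.

Otherwise, a component of $\{\bar g\ge\bar f(c_j)-D/8\}$ meets this inner ball, and by (2) it leaves the ball of radius $\varrho$. Every sphere about $c_j$ with radius in $[\varrho/2,3\varrho/4]$ then contains a point where $\bar g-\bar f\ge D/8$. For $p=\infty$, the two possibilities already give $E\ge D/16$, with no use of the mesh.

For $p<\infty$, suppose that $b\ge32d^{1/2}h$. In the second case, taking radii $2d^{1/2}h$ apart gives at least $cb/h$ distinct cells inside the ball, each containing such a point. On each of these cells, $\bar g-\bar f$ is a polynomial of degree at most $d$. By equivalence of norms, the integral of $|\bar g-\bar f|^p$ over the cell is at least $cD^ph^d$. Thus, in either case, the ball contributes at least $cD^pbh^{d-1}$. Summing over the balls yields
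$$E\ge cb^s(h/b)^{(d-1)/p}. \tag{11}$$
If $b\ge32d^{1/2}h$, then $b\asymp\ell_N$, and (9) and (11) prove the lower bound. Otherwise $\ell_N\asymp h$, and (9) suffices. ∎

**Proof of Theorem 3.** The lower bounds just proved used only (2) and targets in $\mathcal F^0$.

*The case $p=\infty$.* Let $f_0\in\mathcal B^s\cap\mathcal F^H$. Lemma 2(b), applied to $f_0$ and $-f_0$, gives root sets $W^+$ and $W^-$ whose numbers of interior vertices sum to at most $H$. Put
$$\theta=f_0^{W^+},\qquad \theta'=-(-\theta)^{W^-}.$$
The map $\phi\mapsto\phi^W$ preserves order, so $f_0-4\eta\le\theta\le\theta'\le f_0+4\eta$. Lemma 2(a) gives a forest $F^-$, rooted at $W^-$, along which $\theta'$ does not increase.

In the coarse graph, $\{\theta'\ge t\}$ consists of $\{\theta\ge t\}$ and the components of $\{\theta<t\}$ that miss $W^-$. Each added component is adjacent to $\{\theta\ge t\}$, and every component of $\{\theta\ge t\}$ meets $W^+$. Hence $(\theta')^{W^+}=\theta'$, and there is a forest $F^+$, rooted at $W^+$, along which $\theta'$ does not decrease.

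Form the cones with both widths equal to $\ell$. The interpolant of $\theta'$ lies in the convex set $C_{F^+}\cap(-C_{F^-})\subset\mathcal S_h\cap\mathcal F^H$ and is within $C\ell^s$ of $f_0$. There are at most $(2d+1)^{2(2/\ell)^d}$ pairs of forests. Choose $\ell$ as before, using the zero function when no $\ell$ is admissible.

*The case $sp<d-1$.* Here $d\ge3$. Rescale the domain to $\mathcal X'=[1/4,1/2]^d$. We may assume that the rescaled width satisfies $h\le1/8$, since otherwise the zero function suffices. After a standard extension and division by a constant, we may also assume that $f_0$ satisfies the bounds defining $\mathcal B^s$ on $[0,2]^d$.

Apply the construction of Theorem 2 with $\ell=1$ twice: to $f_0$ on $[0,1]^d$, and to $-f_0$ on the translate $[h,1+h]^d$. Denote the resulting ranks by $r^\pm$ and the offsets by $\gamma^\pm$. Since $\mathcal X'$ is interior to both cubes, each rank on $\mathcal X'$ is simply the second smallest key.

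Let $\tau(v)$ be the number of coordinates with $v_i/h$ odd. Call $v$ *high* if $\tau(v)\le1$, which means $r^+(v)>d$. Call it *low* if $\tau(v)\ge d-1$, which means $r^-(v)>d$. No vertex is both, because $d\ge3$.

At a high vertex, let $j^+(v)$ be its direction in the first construction. At any other vertex, let $j^+(v)$ be an odd coordinate different from its direction in the second construction; there are at least two odd coordinates to choose from. Define $j^-(v)$ symmetrically, exchanging high with low, odd with even, and the two constructions. Let $\mathcal C$ be the cone of splines satisfying
$$\Delta_{j^+(v)}f(v)\ge0\ge\Delta_{j^-(v)}f(v) \tag{12}$$
at every interior vertex of $\mathcal X'$.

Take $f\in\mathcal C$. From an interior vertex that is not high, we can step to a vertex with smaller $\tau$ without decreasing $f$. From a high vertex, we can follow its fibre without decreasing $f$ until we reach either the boundary or a high vertex of larger rank. The boundary therefore anchors $f$, and likewise $-f$. Hence $\mathcal C\subset\mathcal F^0$.

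Now define $f=f_0+\gamma$ at the vertices, where
$$\gamma=\begin{cases}dAh^s+\gamma^+&\text{at high vertices},\\ -\gamma^-&\text{at low vertices},\\ (d-\tau)Ah^s&\text{elsewhere}.\end{cases}$$
We check the first inequality in (12); the second is symmetric. At a high vertex it is inherited from the first construction, because the fibre and its ends are high.

At any other vertex $v$, both neighbours $u$ in direction $j^+(v)$ have $\tau(u)=\tau(v)-1$. We claim that $\gamma(u)\ge\gamma(v)+Ah^s$. Unless $u$ is low, this follows from the definition and the first part of (7). If $u$ is low, then $\tau(v)=d$, and in the second construction coordinate $j^+(v)$ has the smallest key at $u$. By the choice of $j^+(v)$, the rank $r^-(u)$ equals the smallest key at $v$, which is less than $r^-(v)$. The second part of (7) then gives the claim. Consequently
$$\Delta_{j^+(v)}f(v)\ge2Ah^s-2h^s\ge0 .$$

Thus $f\in\mathcal C$. Since $|\gamma|\le dAh^s+\gamma^++\gamma^-$, the calculation in (8) gives $\|f-f_0\|_p\le Ch^s$. ∎

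**Proof of Theorem 4.** We follow the usual prior mass argument (Ghosal and van der Vaart, 2007). By rescaling, take $\sigma=1$, and put $\delta_n=M_n\epsilon_n/6$. Choose a dyadic $h$ with $h^s\asymp\epsilon_n$, so that $m\log n\asymp n\epsilon_n^2$.

The proof of Theorem 2 supplies a forest $F$ in the support of the prior and a uniformly bounded $f^*\in C_F$. In case (i), $\|f^*-f_0\|_\infty\le C\epsilon_n$. In case (ii), $\|f^*-f_0\|_2\le C\epsilon_n$. Using Markov's inequality in the second case, we get $\|f^*-f_0\|_n\le\delta_n/2$ with probability tending to one. Condition on such a design.

The mesh and forest have joint prior probability at least $e^{-Cm}$. The coefficients $\beta_v^*$ are bounded, so the event that every $\beta_v$ lies in $[\beta_v^*,\beta_v^*+\epsilon_n/(4m^2)]$ has conditional probability at least $e^{-Cm\log n}$. Proposition 1 then gives, for large $n$,
$$\Pi(\|f-f_0\|_n\le\delta_n)\ge e^{-n\delta_n^2}.$$

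With $z_i=y_i-f_0(x_i)$, the log likelihood ratio is
$$\Lambda(f)=\sum_iz_i(f-f_0)(x_i)-\tfrac n2\|f-f_0\|_n^2 .$$
Averaged over the ball above, the linear term is centred normal with variance at most $n\delta_n^2$. By Jensen's inequality, $\int e^\Lambda d\Pi\ge e^{-2n\delta_n^2}$ with probability tending to one.

Meshes with more than $3n\delta_n^2$ vertices have prior probability at most $Ce^{-3n\delta_n^2}$. Since $e^{\Lambda(f)}$ has expectation one, their posterior probability tends to zero. The other spline spaces are nested, so the corresponding functions $f-f_0$ lie in one linear space of dimension at most $3n\delta_n^2+1$. With probability tending to one, the projection of the noise on its evaluations has norm at most $2n^{1/2}\delta_n$. On that event, whenever $\|f-f_0\|_n\ge6\delta_n$,
$$\Lambda(f)\le2n\delta_n\|f-f_0\|_n-\tfrac n2\|f-f_0\|_n^2\le-6n\delta_n^2 .$$
These functions have posterior probability at most $e^{-4n\delta_n^2}$. ∎

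**Proof of Proposition 2.** List parents before their children. The map $\theta\mapsto\beta$ is then triangular with diagonal entries $\pm1$. Given $F$, the density of $\theta$ is therefore a product, with a factor $\varphi(\theta_v)$ for each root and a factor $\lambda e^{-\lambda(\theta_u-\theta_v)}1(\theta_u>\theta_v)$ for each vertex $v$ with parent $u$.

Any assignment that makes each vertex either a root or the child of a strictly higher neighbour has no cycles, and so is a forest. The sum of the densities over forests with $k$ roots is thus the coefficient of $t^k$ in the product in (5). By the matrix-forest theorem (Kelmans and Chelnokov, 1974), the number of rooted spanning forests with $k$ roots is the coefficient of $t^k$ in $\det(tI+\mathcal L)$. This proves (5), and normalising the same product gives the conditional law of $F$. ∎

## References

Chatterjee, S. and Lafferty, J. (2019). Adaptive risk bounds in unimodal regression. *Bernoulli* 25.

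Friedman, N. and Koller, D. (2003). Being Bayesian about network structure. *Machine Learning* 50.

Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. *Annals of Statistics* 35.

Hannah, L. A. and Dunson, D. B. (2013). Multivariate convex regression with adaptive partitioning. *Journal of Machine Learning Research* 14.

Jacobson, A., Weinkauf, T. and Sorkine, O. (2012). Smooth shape-aware functions with controlled extrema. *Computer Graphics Forum* 31.

Kelmans, A. K. and Chelnokov, V. M. (1974). A certain polynomial of a graph and graphs with an extremal number of trees. *Journal of Combinatorial Theory B* 16.

Lin, L. and Dunson, D. B. (2014). Bayesian monotone regression using Gaussian process projection. *Biometrika* 101.

Lubin, M., Vielma, J. P. and Zadik, I. (2022). Mixed-integer convex representability. *Mathematics of Operations Research* 47.

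Manfredi, J. J. (1994). Weakly monotone functions. *Journal of Geometric Analysis* 4.

Meyer, M. C. (2008). Inference using shape-restricted regression splines. *Annals of Applied Statistics* 2.

Michor, P. W. and Vizman, C. (1994). $n$-transitivity of certain diffeomorphism groups. *Acta Mathematica Universitatis Comenianae* 63.

Mukherjee, S., Patra, R. K., Johnson, A. L. and Morita, H. (2024). Least squares estimation of a quasiconvex regression function. *Journal of the Royal Statistical Society B* 86.

Ramsay, J. O. (1988). Monotone regression splines in action. *Statistical Science* 3.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.

Stühmer, J., Schröder, P. and Cremers, D. (2013). Tree shape priors with connectivity constraints using convex relaxation on general graphs. *IEEE International Conference on Computer Vision*.

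Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vincent, L. (1993). Morphological grayscale reconstruction in image analysis: applications and efficient algorithms. *IEEE Transactions on Image Processing* 2.

Wheeler, M. W., Dunson, D. B. and Herring, A. H. (2017). Bayesian local extremum splines. *Biometrika* 104, 939–952. arXiv:1604.01064.
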